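# A Direct Proof of the Linear Rate of Douglas-Rachford Splitting and ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract—** Giselsson and Boyd proved a linear convergence rate for Douglas-Rachford splitting on a sum of two closed proper convex functions, one of which is smooth and strongly convex. We give a shorter proof under the same assumptions. The contraction property behind the rate is rewritten as the sign of one inner product, and that sign is found by adding four instances of the quadratic bounds that express smoothness and strong convexity. This argument uses no conjugate functions, cocoercivity theorem, or second derivatives, and it covers every positive step size. The rate for the alternating direction method of multipliers (ADMM), with a constraint matrix of full row rank, follows by duality.

## I. INTRODUCTION

Many problems in estimation and control can be posed as

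$$\text{minimize}\quad f(x)+g(Ax) \tag{1}$$

with $f$ and $g$ closed, proper, and convex, see [3]. Two standard methods for (1) are Douglas-Rachford splitting [10], used when $A=I$, and ADMM, which is the same iteration run on the dual problem [5], [4].

Linear convergence of Douglas-Rachford splitting goes back to Lions and Mercier [10], and optimized rates for ADMM on quadratic programs are given in [6]. For $A=I$ and a $\sigma$-strongly convex, $L$-smooth $f$, Giselsson and Boyd [7, Proposition 6] obtain the rate

$$\frac{\sqrt\kappa+1-2\theta}{\sqrt\kappa+1},\qquad \kappa=L/\sigma, \tag{2}$$

with step size $\gamma=1/\sqrt{\sigma L}$ and relaxation parameter $\theta\in(0,1]$. In [8], they extend the result to all step sizes and show that it is tight.

The difficulty is to show that the reflected proximal operator of $f$ is a contraction with the right factor. In [7], this operator is written as the gradient of a function built from a conjugate. The proof then quotes the duality between smoothness and strong convexity, and the theorem that two-sided quadratic bounds imply a Lipschitz gradient. The proof in [8] goes through cocoercivity of a shifted proximal operator. The shortest earlier route that we know of starts from a gradient inequality of Nesterov [12, Theorem 2.1.12], see e.g. [11, Appendix C]. That inequality is a shifted form of the Baillon-Haddad theorem [1], and already contains the difficulty.

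In this paper, the contraction is proved directly from the quadratic bounds on $f$. We add these bounds along the sides of a parallelogram, a device that Wachsmuth and Wachsmuth [13, Lemma 2.1] use to prove Lipschitz continuity of a gradient. Our contribution is to read the parallelogram off the contraction estimate itself. All squared norms then cancel, and what is left is the desired estimate. The rates are those of [7], [8], and only the proof is new. The central argument is in Appendix I, and Section VI compares it with the earlier ones.

## II. PRELIMINARIES AND NOTATION

### A. Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For a symmetric positive definite matrix $M$, we let $\|x\|_M^2=x^TMx$. We write $\Gamma_0(\mathbf R^n)$ for the closed proper convex functions on $\mathbf R^n$, $\partial h$ for the subdifferential of $h$, and $h^*(w)=\sup_x\{\langle w,x\rangle-h(x)\}$ for its conjugate. Conjugates are needed only for the dual problem.

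### B. Preliminaries

Everything in this section is standard. We use that a finite convex function on $\mathbf R^n$ has a subgradient at every point, and that

$$\|a-b\|\le\|a+b\|\quad\Longleftrightarrow\quad\langle a,b\rangle\ge0. \tag{3}$$

*Definition 1:* For $h\in\Gamma_0(\mathbf R^n)$, the point $\operatorname{prox}_h(z)$ is the unique minimizer of $h+\frac12\|\cdot-z\|^2$. The *reflected proximal operator* is $C_h:=2\operatorname{prox}_h-I$.

The optimality condition for $x=\operatorname{prox}_h(z)$ is $z-x\in\partial h(x)$, see [2]. Hence

$$z=x+u,\qquad C_hz=x-u,\qquad u\in\partial h(x). \tag{4}$$

*Proposition 1:* If $h\in\Gamma_0(\mathbf R^n)$, then $C_h$ is nonexpansive.

*Proof.* Write $z=x+u$ and $w=y+v$ as in (4). The subgradient inequalities at $x$ and $y$ add up to $\langle x-y,u-v\rangle\ge0$. Apply (3) with $a=x-y$ and $b=u-v$. $\square$

*Proposition 2:* Let $f:\mathbf R^n\to\mathbf R$, and suppose that $f-\frac12\|\cdot\|_H^2$ and $\frac12\|\cdot\|_M^2-f$ are convex, with $H$ and $M$ symmetric positive definite. Then $f$ is differentiable, and for all $x,t\in\mathbf R^n$,

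$$\tfrac12\|t\|_H^2\le f(x+t)-f(x)-\langle\nabla f(x),t\rangle\le\tfrac12\|t\|_M^2. \tag{5}$$

*Proof.* Let $a$ and $b$ be subgradients at $x$ of the two convex functions. With $u=Hx+a$ and $u'=Mx-b$, the subgradient inequalities read

$$\langle u,t\rangle+\tfrac12\|t\|_H^2\le f(x+t)-f(x)\le\langle u',t\rangle+\tfrac12\|t\|_M^2 .$$

Taking $t=\epsilon(u-u')$, dividing by $\epsilon$, and letting $\epsilon\downarrow0$ gives $u=u'$. The display then shows that $u=\nabla f(x)$ and that (5) holds. $\square$

## III. PROBLEM FORMULATION

We study (1) under the hypotheses of [7].

*Assumption 1:*

- (i) $f:\mathbf R^n\to\mathbf R$, and there are symmetric positive definite matrices $H$ and $M$ for which $f-\frac12\|\cdot\|_H^2$ and $\frac12\|\cdot\|_M^2-f$ are convex.
- (ii) $g\in\Gamma_0(\mathbf R^m)$.
- (iii) $A\in\mathbf R^{m\times n}$ has rank $m$.

We let $\sigma=\lambda_{\min}(H)$, $L=\lambda_{\max}(M)$, and $\kappa=L/\sigma$. By (5), $\kappa\ge1$. The Fenchel dual of (1), written as a minimization, is

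$$\text{minimize}\quad d(\mu)+g^*(\mu),\qquad d(\mu):=f^*(-A^T\mu). \tag{6}$$

## IV. GENERALIZED DOUGLAS-RACHFORD SPLITTING

Throughout this section, $A=I$. Given a step size $\gamma>0$ and a relaxation parameter $\theta>0$, the algorithm is

$$z^{k+1}=Tz^k,\qquad T:=(1-\theta)I+\theta\,C_{\gamma g}C_{\gamma f}. \tag{7}$$

The choice $\theta=\frac12$ is Douglas-Rachford splitting, and $\theta=1$ is Peaceman-Rachford splitting. Define

$$s:=\max\Big\{\gamma L,\ \frac1{\gamma\sigma}\Big\},\qquad \delta:=\frac{s-1}{s+1}. \tag{8}$$

The two entries of the maximum have product $\kappa$. Therefore $s\ge\sqrt\kappa$, with equality exactly when $\gamma=1/\sqrt{\sigma L}$. In particular, $0\le\delta<1$.

*Proposition 3:* Under Assumption 1(i), for every $\gamma>0$ and all $z,w\in\mathbf R^n$,

$$\|C_{\gamma f}z-C_{\gamma f}w\|\le\delta\|z-w\|.$$

The proof is given in Appendix I. The convergence theorem is deduced from it in Appendix II.

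*Proposition 4:* Let Assumption 1 hold with $A=I$, and let $\gamma>0$ and $0<\theta<2/(1+\delta)$. Then $T$ has a unique fixed point $\bar z$, the point $\operatorname{prox}_{\gamma f}(\bar z)$ solves (1), and the iterates (7) satisfy

$$\|z^{k+1}-\bar z\|\le\rho\|z^k-\bar z\|\le\rho^{k+1}\|z^0-\bar z\|,\qquad \rho:=|1-\theta|+\theta\delta<1. \tag{9}$$

For $\gamma=1/\sqrt{\sigma L}$ and $\theta\in(0,1]$, the factor $\rho$ equals (2).

The last case gives [7, Proposition 6]. The full parameter range is that of [8, Theorem 2].

*Remark 1:* The factor (2) cannot be lowered. As shown in [8], it is attained by $f(x)=\frac12(Lx_1^2+\sigma x_2^2)$ and $g=0$. Indeed, $\gamma=1/\sqrt{\sigma L}$ gives $C_{\gamma f}=\operatorname{diag}(-\delta,\delta)$, so $T$ multiplies the second coordinate by $1-\theta+\theta\delta$.

### A. Preconditioning

Let $D\in\mathbf R^{n\times n}$ be invertible. A linear substitution preserves convexity, so $f(D\,\cdot)$ satisfies Assumption 1(i) with the matrices $D^THD$ and $D^TMD$. Proposition 4 therefore applies to $f(D\,\cdot)+g(D\,\cdot)$, with $\sigma=\lambda_{\min}(D^THD)$ and $L=\lambda_{\max}(D^TMD)$. This recovers the rule in [7] of choosing $D$ to make the ratio $L/\sigma$ small.

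## V. ADMM

Relaxed ADMM for (1) is the iteration (7) with $(f,g)$ replaced by $(d,g^*)$, see [5], [4]. Since $g^*\in\Gamma_0(\mathbf R^m)$, only the hypothesis on $d$ needs checking. The following result corresponds to [7, Proposition 8], and we include a proof.

*Proposition 5:* Under Assumption 1, $d$ is finite and satisfies Assumption 1(i) on $\mathbf R^m$, with $H$ and $M$ replaced by $\hat H:=AM^{-1}A^T$ and $\hat M:=AH^{-1}A^T$.

*Proof.* Both matrices are positive definite because $A$ has rank $m$. Fix $\mu$ and let $w=-A^T\mu$. By (5), $f-\langle w,\cdot\rangle$ is continuous and coercive. It thus has a minimizer $x$, at which $\nabla f(x)=w$ and $f^*(w)=\langle w,x\rangle-f(x)$. For any $r\in\mathbf R^n$,

$$f^*(w+r)-f^*(w)-\langle x,r\rangle=\sup_t\big\{\langle r,t\rangle-[f(x+t)-f(x)-\langle w,t\rangle]\big\}.$$

By (5), the supremum lies between $\frac12\|r\|_{M^{-1}}^2$ and $\frac12\|r\|_{H^{-1}}^2$. For $r=-A^T\nu$, this says

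$$\tfrac12\|\nu\|_{\hat H}^2\le d(\mu+\nu)-d(\mu)+\langle Ax,\nu\rangle\le\tfrac12\|\nu\|_{\hat M}^2 .$$

So $d-\frac12\|\cdot\|_{\hat H}^2$ and $\frac12\|\cdot\|_{\hat M}^2-d$ each have an affine minorant that is exact at $\mu$. As $\mu$ is arbitrary, both are convex. $\square$

Under Assumption 1, the bound (9) therefore holds for the dual iteration, with $\sigma=\lambda_{\min}(\hat H)$ and $L=\lambda_{\max}(\hat M)$ in (8) and $0<\theta<2/(1+\delta)$.

### A. Preconditioning

Scaling the constraint $Ax=y$ by an invertible matrix $E$ amounts to the substitution $\mu=E^T\nu$ in (6). By Section IV-A, the same bound holds with

$$\sigma=\lambda_{\min}(EAM^{-1}A^TE^T),\qquad L=\lambda_{\max}(EAH^{-1}A^TE^T).$$

## VI. COMPARISON WITH EARLIER PROOFS

The facts in Section II and the triangle inequality in Appendix II are common to the earlier proofs and ours, so we compare only the proofs of Proposition 3.

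Let $h=\gamma f$, $a=x-y$, and $b=\nabla h(x)-\nabla h(y)$. With curvature bounds $1/s$ and $s$, Nesterov's inequality [12, Theorem 2.1.12] is

$$\Big(s+\frac1s\Big)\langle a,b\rangle\ge\|a\|^2+\|b\|^2. \tag{10}$$

This form, with the curvature interval widened to have reciprocal endpoints, appears in [11, (C.15)–(C.16)]. Expanding squares shows that (10) is equivalent to $\|a-b\|\le\delta\|a+b\|$, which is Proposition 3. To quote (10) is thus to quote the contraction property in another form, and its proof must be counted. Written out from (5), that route has five steps:

1. Subtract a quadratic from $h$ to get a smooth convex function.
2. Minimize a quadratic upper bound, to estimate the linearization error of that function from below by a squared gradient difference.
3. Exchange $x$ and $y$ and add, which gives cocoercivity.
4. Restore the quadratic and expand, which gives (10).
5. Expand $\|a-b\|^2$ and $\|a+b\|^2$ and compare with (10) to identify $\delta$.

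Appendix I keeps the addition in step 3 and replaces the other four steps by one linear substitution, which supplies both the factor $\delta$ and the points at which (5) is evaluated. It has no shifted function, minimization, or intermediate gradient estimate.

The inequality $\langle p,q\rangle\ge0$ proved there is, necessarily, also equivalent to (10). The vectors $p$ and $q$ are positive multiples of $sb-a$ and $sa-b$, so it is the sector form of (10) used in control theory, see [9]. The simplification comes from staying in these coordinates from hypothesis to conclusion.

The parallelogram argument in [13] gives Lipschitz continuity of a gradient, and then cocoercivity. To reach Proposition 3 from there, steps 1, 4, and 5 are still needed. Finally, if $f$ is twice continuously differentiable, one can bound the Jacobian $(I-\gamma\nabla^2f)(I+\gamma\nabla^2f)^{-1}$ of $C_{\gamma f}$. This familiar argument uses the inverse function theorem and the spectral theorem, and it needs an additional approximation step to cover Assumption 1.

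## VII. CONCLUSIONS

For smooth and strongly convex $f$, the tight contraction factor of the reflected proximal operator follows from one substitution and one sum of four quadratic bounds. This gives an elementary proof of the rates of Giselsson and Boyd for Douglas-Rachford and Peaceman-Rachford splitting and, when $A$ has full row rank, for ADMM.

## APPENDIX I: PROOF OF PROPOSITION 3

*Proof.* Let $h=\gamma f$. Since $1/s\le\gamma\sigma$ and $\gamma L\le s$, (5) gives, for all $x$ and $t$,

$$\frac1{2s}\|t\|^2\le h(x+t)-h(x)-\langle\nabla h(x),t\rangle\le\frac s2\|t\|^2. \tag{11}$$

We derive the factor $\frac{s-1}{s+1}$ from (11) alone. These bounds remain true when $s$ is increased, so we may assume $s>1$ and obtain the case $s=1$ as a limit.

Write $z=x+u$ and $w=y+v$ as in (4), so that $u=\nabla h(x)$ and $v=\nabla h(y)$. Define $p$ and $q$ through their sum and difference by

$$z-w=(s+1)(q+p),\qquad C_hz-C_hw=(s-1)(q-p). \tag{12}$$

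By (3), the claim is that $\langle p,q\rangle\ge0$. Half the sum and half the difference of the equations in (12) are

$$x-y=p+sq,\qquad u-v=sp+q. \tag{13}$$

Thus $x-sq=y+p$ and $y+sq=x-p$. At these two points, (11) gives

$$\begin{aligned}
h(x)-s\langle u,q\rangle+\tfrac s2\|q\|^2&\le h(y+p)\le h(y)+\langle v,p\rangle+\tfrac s2\|p\|^2,\\
h(y)+s\langle v,q\rangle+\tfrac s2\|q\|^2&\le h(x-p)\le h(x)-\langle u,p\rangle+\tfrac s2\|p\|^2.
\end{aligned}$$

Adding the two lines cancels the function values and leaves

$$\langle u-v-sp,\;p\rangle\le s\,\langle u-v-q,\;q\rangle .$$

By (13), this reads $\langle q,p\rangle\le s^2\langle p,q\rangle$. Since $s>1$, we conclude that $\langle p,q\rangle\ge0$. $\square$

## APPENDIX II: PROOF OF PROPOSITION 4

*Proof.* We argue as in [7], [8]. By Propositions 1 and 3 and the triangle inequality,

$$\|Tz-Tw\|\le(|1-\theta|+\theta\delta)\|z-w\|=\rho\|z-w\|,$$

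and $\rho<1$ for $0<\theta<2/(1+\delta)$. Banach's fixed-point theorem gives a unique fixed point $\bar z$, and taking $z=z^k$ and $w=\bar z$ gives (9). If $\gamma=1/\sqrt{\sigma L}$ and $\theta\le1$, then $s=\sqrt\kappa$ and $\rho=1-2\theta/(\sqrt\kappa+1)$, which is (2).

It remains to identify $\bar x=\operatorname{prox}_{\gamma f}(\bar z)$. By (4), $\bar z=\bar x+\bar u$ with $\bar u=\gamma\nabla f(\bar x)$, and $T\bar z=\bar z$ says that $C_{\gamma g}(\bar x-\bar u)=\bar x+\bar u$. Hence $\operatorname{prox}_{\gamma g}(\bar x-\bar u)=\bar x$, that is, $-\nabla f(\bar x)\in\partial g(\bar x)$. So $\bar x$ minimizes $f+g$. $\square$
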